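# The Cost of Removing Bias in Low-Rank Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex penalties are used in tensor regression to remove shrinkage bias and to imitate an oracle that knows the singular subspaces of the coefficient. We determine how far this aim can be met by any estimator. We consider a $d\times\cdots\times d$ coefficient of fixed order $M\ge3$ and fixed Tucker rank $(r,\dots,r)$, with Gaussian noise and an asymptotically orthogonal design. In noise units, the nonzero singular values of its unfoldings are at least $\beta\sqrt d$ and its norm is $O(\sqrt d)$. Below an explicit constant $\beta_c$, every estimator with negligible bias has worst-case risk at least $(1-o(1))d^M$, the risk of unstructured least squares. Above $\beta_c$, the optimal risk of such estimators is asymptotic to $rdV(\beta)$ for an explicit function $V$. This value is attained, within any factor $1+\epsilon$, by an estimator that is exactly unbiased for every tensor of Tucker rank at most $(r,\dots,r)$ and has dimension-free error inside the oracle subspace. The estimator is not computationally efficient.

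## 1 INTRODUCTION

Low Tucker rank reduces the number of parameters in a regression tensor from $d^M$ to about $Mrd$. Convex penalties exploit this structure but shrink the signal (Raskutti et al., 2019). Folded concave penalties (Fan and Li, 2001; Zhang, 2010) are designed to undo the shrinkage. Following Gui et al. (2016), Anonymous (2025) applies them to tensor unfoldings and compares the result with an oracle that knows the singular subspaces. Corollary 4 of that paper asserts a dimension-free error when the singular values are at least of order $d^{(M-1)/2}$ in noise units. As Section 2.2 explains, such a rate can hold only for the part of the error inside the oracle subspace. This leaves two questions. How weak may the signal be if an estimator is to match the oracle rate there and still benefit from low rank? And how small can its total error be?

Zhang and Xia (2018) showed, up to constants, that Tucker subspaces become estimable at signal strength $\sqrt d$. Sharp thresholds are known under specific priors, for rank-one signals and sums of independent spikes (Lesieur et al., 2017; Barbier et al., 2017; Jagannath et al., 2020; Chen et al., 2021). Chen et al. (2022) found the limiting mutual information for an arbitrary known core. Xia et al. (2022) showed that bias is asymptotically harmless for several inference problems at much larger signal strengths. Exact unbiasedness was studied for sparse vectors by Jung et al. (2011). We know of no earlier determination of the optimal risk for higher-order tensors under a bias constraint.

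In this paper we answer both questions with sharp constants, for fixed order and rank, bounded condition number, and asymptotically orthogonal designs. For other well-conditioned designs we give upper and lower bounds. The proof has three main parts.

1. Diagonal cores are least favorable. The threshold over all unknown Tucker cores therefore equals the known rank-one constant.
2. Throughout the range below this threshold, the posterior mean of a rank-one signal is, to first order, no better correlated with it than the raw data are.
3. Above the threshold, an arbitrarily small fraction of the information suffices to remove the bias exactly, although the subspaces cannot be estimated consistently.

We use the formula of Chen et al. (2022) as an input. The correction in the third part draws on split-sample instrumental variables (Angrist and Krueger, 1995), split-sample estimation of singular vector bias (Koltchinskii and Xia, 2016), and cross approximation (Zhang, 2019).

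**Notations.** We write $\|\cdot\|$ for the Frobenius norm, $A_{(k)}$ for the mode-$k$ unfolding, and $\sigma_r$ for the $r$-th singular value. For matrices $U=(U_1,\dots,U_M)$, let $C\times U=C\times_1U_1\cdots\times_MU_M$ and $U^\top=(U_k^\top)_k$. A *frame* is a $d\times r$ matrix with orthonormal columns. For frames $F=(F_k)_k$, let $F_{-k}$ be the Kronecker product of the $F_l$, $l\ne k$, ordered so that $(B\times F^\top)_{(k)}=F_k^\top B_{(k)}F_{-k}$. The letters $G$ and $Z$ denote standard Gaussian arrays. Limits are taken as $d\to\infty$. Constants $c>0$, and those in $O(\cdot)$, do not depend on $d$ or on the unknown tensor.

## 2 PROBLEM FORMULATION

### 2.1 Tensor Regression Model

We observe
$$Y^{(i)}=\langle A,X^{(i)}\rangle+E^{(i)},\qquad i=1,\dots,n. \tag{1}$$
Here $A\in(\mathbb R^d)^{\otimes M}$, the predictor $X^{(i)}\in(\mathbb R^d)^{\otimes N}$ is contracted with the first $N\le M$ modes, and the noise entries are independent $\mathcal N(0,\eta^2)$. The design is treated as fixed.

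Let $\Theta$ be the set of tensors whose unfoldings all have rank $r$ and which satisfy
$$\min_k\sigma_r(A_{(k)})\ge\beta\eta\sqrt{d/n},\qquad \|A\|\le\bar\beta\eta\sqrt{d/n}.$$

### 2.2 Oracle Subspaces and Bias

Let $\Pi_A$ be the orthogonal projector onto the tensor product of the column spaces of the unfoldings of $A$. We call its range the *oracle subspace*. Let $\Pi_A^{(1)}$ project onto the smaller space of tensors whose first unfolding has its column and row spaces inside those of $A_{(1)}$. This is the subspace used by Anonymous (2025). Both contain $A$. On $\Theta$ their dimensions are $r^M$ and $r^2$, so least squares on either has risk of order $\eta^2/n$.

No estimator has this rate for its total error, however strong the signal. Indeed, write $A=C\times U$ with frames $U_k$, and replace $U_1$ by $U_1+\Delta$ with $U_1^\top\Delta=0$. The ranks are unchanged and no singular value decreases. These tensors form an affine space of dimension $r(d-r)$. On it, the worst-case squared error under a well-conditioned design is at least of order $\eta^2rd/n$, both in probability and in mean. So the dimension-free bound in Corollary 4 of Anonymous (2025) cannot hold as stated.

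We therefore ask for the oracle rate only for $\Pi_A(\hat A-A)$. Our lower bound needs much less.

**Definition 1.** A sequence of possibly randomized estimators has *negligible bias* if
$$\sup_{A\in\Theta}\big\|\Pi_A^{(1)}\,\mathbb E_A\hat A-A\big\|=o\big(\eta\sqrt{d/n}\big).$$

This holds for every unbiased estimator. It also holds for every estimator whose mean squared error inside either subspace is $O(\eta^2/n)$.

## 3 MAIN THEORY

### 3.1 Technical Assumptions

**Assumption 1.** There are constants $0<\rho^-\le\rho^+$ such that, for all tensors $B$,
$$\rho^-\|B\|^2\le\frac1n\sum_{i=1}^n\|\langle B,X^{(i)}\rangle\|^2\le\rho^+\|B\|^2 .$$

This is Assumptions 1 and 2 of Anonymous (2025), as stated there. It requires $n\ge d^N$ but allows $n\ll d^M$. We call the design *asymptotically orthogonal* if the best such bounds tend to $1$. Standard Gaussian predictors have this property, in probability, when $n/d^N\to\infty$.

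**Assumption 2.** The numbers $M\ge3$, $r\ge1$, $\beta>0$ and $\bar\beta\ge\sqrt r\,\beta$ are fixed. They and $\eta$ are known.

### 3.2 Statistical Error Analysis

For $x\in[0,1)$, define
$$\varphi_\beta(x)=\beta^2x^M+M\{x+\log(1-x)\},\qquad \beta_c^2=\min_{0<x<1}\frac{-M\{x+\log(1-x)\}}{x^M}.$$
The sign of $\varphi_\beta'(x)$ is that of $\beta^2x^{M-2}(1-x)-1$. Hence, for $\beta>\beta_c$, the unique maximizer $q=q(\beta)$ of $\varphi_\beta$ is the larger root in $(0,1)$ of
$$\beta^2q^{M-2}(1-q)=1. \tag{2}$$
Put
$$V(\beta)=\beta^2(q^{-M}-1)=\sum_{j=M-1}^{2M-2}q^{-j}.$$

**Theorem 1 (Lower bound).** *Suppose Assumptions 1 and 2 hold, and let $b=\beta\sqrt{\rho^+}$. Every estimator with negligible bias satisfies*
$$\sup_{A\in\Theta}\mathbb E_A\|\hat A-A\|^2\ge(1-o(1))\frac{\eta^2}{n\rho^+}\cdot\begin{cases}d^M,&b<\beta_c,\\ rd\,V(b),&b>\beta_c.\end{cases}$$

**Theorem 2 (Upper bound).** *Suppose Assumptions 1 and 2 hold and $b=\beta\sqrt{\rho^-}>\beta_c$. For every $\epsilon>0$ and all large $d$ there is an estimator such that:*

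*(i) $\mathbb E_A\hat A=A$ for every tensor $A$ whose unfoldings all have rank at most $r$;*

*(ii) $\sup_{A\in\Theta}\mathbb E_A\|\Pi_A(\hat A-A)\|^2=O(\eta^2/n)$, with a constant depending on $\epsilon$;*

*(iii) $\sup_{A\in\Theta}\mathbb E_A\|\hat A-A\|^2\le(1+\epsilon)\dfrac{\eta^2}{n\rho^-}\,rd\,V(b)$.*

Part (i) places no condition on the size of the signal. Ordinary least squares always satisfies (i) and (ii), with risk at most $\eta^2d^M/(n\rho^-)$. Since $V$ is continuous, the two theorems give the following.

**Corollary 1 (Sharp threshold).** *Suppose Assumption 2 holds and the design is asymptotically orthogonal. The optimal worst-case risk over $\Theta$ is, to first order,*
$$\frac{\eta^2}{n}\,d^M\quad\text{if }\beta<\beta_c,\qquad\qquad\frac{\eta^2}{n}\,rd\,V(\beta)\quad\text{if }\beta>\beta_c .$$
*The infimum of the attainable leading constants is the same whether one requires only negligible bias or both (i) and (ii).*

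Thus the signal requirement can be lowered from order $d^{(M-1)/2}$ to $\beta_c\sqrt d$, and no further. The transition is discontinuous. For $M=3$ we have $\beta_c\approx2.09$, and the risk in units of $\eta^2/n$ falls from $d^3$ to about $11.9\,rd$ as $\beta$ crosses $\beta_c$. As $\beta\to\infty$, $rdV(\beta)$ decreases to $Mrd$, the leading term of the number of parameters.

## 4 ESTIMATION ALGORITHM

The least squares estimator is sufficient in (1). It is Gaussian with mean $A$ and covariance between $\eta^2I/(n\rho^+)$ and $\eta^2I/(n\rho^-)$. By adding independent noise, we can simulate (1) from a white noise observation at the smaller variance, and a white noise observation at the larger variance from (1). After rescaling, it suffices to prove both theorems for
$$Y=A+G,\qquad A=\sqrt d\,B,\qquad B=C\times U, \tag{3}$$
with $b=\beta$. For $A\in\Theta$, the $U_k$ are frames and the core $C$ is *admissible*:
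$$\Gamma_k:=C_{(k)}C_{(k)}^\top\succeq\beta^2I\ \text{ for all }k,\qquad\|C\|\le\bar\beta .$$

Given approximate frames $F$, we aim at the tensor in their span whose orthogonal projection onto the oracle subspace is $B$. Define
$$H=B\times F^\top,\qquad W_k=B_{(k)}F_{-k},\qquad T=B\times W^\top,$$
$$D(H)=\prod_k\det\big(H_{(k)}H_{(k)}^\top\big)^2,\qquad K(H,T)=T\times\big((H_{(k)}H_{(k)}^\top)^{-1}H_{(k)}\big)_k .$$
The sizes of $H$ and $T$ do not depend on $d$. Lemma 6 shows that the target tensor is $K(H,T)\times F$. By Cramer's rule, $DK$ extends to a polynomial that is linear in $T$ and vanishes wherever $D=0$.

**Splitting.** Fix $\alpha\in(0,1)$ and define $\tau>0$ by $\alpha^2+(2M+6)/\tau^2=1$. Stack $Y$ with $2M+6$ independent noise tensors, and apply an orthogonal matrix with first column $(\alpha,1/\tau,\dots,1/\tau)$. After rescaling, this gives $Y_0=\alpha A+G_0$ and $2M+6$ *copies* $B+\tau d^{-1/2}G_j$, all independent.

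There is one occurrence of $B$ in $H$, and there are $M+1$ in $T$. Substituting a different copy for each gives independent unbiased estimators $\hat H$ and $\hat T$.

For a real polynomial $p$, put $p^\sharp(h)=\mathbb E_Z\,p(h+\mathrm i\tau d^{-1/2}Z)$. This is a real polynomial, and $\mathbb E\,p^\sharp(\hat H)=p(H)$ because positive powers of a circular complex Gaussian have mean zero.

**Algorithm 1.** Set $c_0=\frac14\{\beta^2(q/2)^M\}^{2rM}$.

1. Rotate each mode of $Y$ by an independent Haar orthogonal matrix, then split as above.
2. From $Y_0$, form the list of frames given by Lemma 5.
3. Using $M+2$ copies, compute $(\hat H,\hat T)$ for every $M$-tuple from the list. Among tuples with $D(\hat H)\ge3c_0$, select the tuple $F$ minimizing $\|K(\hat H,\hat T)\|$. If there is none, take any frames.
4. From one new copy compute $D_0=D(\hat H)$ for this $F$. Let $Y'$ be another new copy.
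5. If $D_0<c_0$, set $\hat B=Y'$. Otherwise define the polynomials $\Psi=(1-D/D_0)^M$ and $J=(1-\Psi)K$. Compute $(\hat H,\hat T)$ from the last $M+2$ copies, and set
$$\hat B=\Psi^\sharp(\hat H)\,Y'+J^\sharp(\hat H,\hat T)\times F,$$
where $\sharp$ acts on the variable $H$.
6. Undo the rotations, multiply by $\sqrt d$, and average over all auxiliary randomness.

The term containing $Y'$ is very small for signals in $\Theta$. Its role is to keep the estimator unbiased when the signal is weak or the frames are wrong.

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

For Tucker tensors of fixed order and rank under an asymptotically orthogonal design, negligible bias, exact unbiasedness and the oracle rate inside the oracle subspace all have the same first-order cost on $\Theta$. Below $\beta_c$, each forfeits the whole benefit of low rank. Our results do not cover the critical point, growing ranks, unbounded condition numbers, or designs with $n<d^N$. The list in Step 2 takes exponential time to build, and the hardness evidence of Zhang and Xia (2018) suggests that efficient methods need a stronger signal.

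## References

J. Angrist and A. Krueger. Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.*, 1995.

Anonymous. High-dimensional tensor regression with oracle properties. Submitted to AISTATS, 2025.

J. Barbier, N. Macris, and L. Miolane. The layered structure of tensor estimation and its mutual information. *Allerton*, 2017.

C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

H.-B. Chen, J.-C. Mourrat, and J. Xia. Statistical inference of finite-rank tensors. *Ann. H. Lebesgue*, 2022.

W.-K. Chen, M. Handschy, and G. Lerman. Phase transition in random tensors with multiple independent spikes. *Ann. Appl. Probab.*, 2021.

A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.

J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, 2001.

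H. Gui, J. Han, and Q. Gu. Towards faster rates and oracle property for low-rank matrix estimation. *ICML*, 2016.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.

A. Jagannath, P. Lopatto, and L. Miolane. Statistical thresholds for tensor PCA. *Ann. Appl. Probab.*, 2020.

A. Jung, Z. Ben-Haim, F. Hlawatsch, and Y. Eldar. Unbiased estimation of a sparse vector in white Gaussian noise. *IEEE Trans. Inform. Theory*, 2011.

V. Koltchinskii and D. Xia. Perturbation of linear forms of singular vectors under Gaussian noise. *High Dimensional Probability VII*, 2016.

T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, and L. Zdeborová. Statistical and computational phase transitions in spiked tensor estimation. *ISIT*, 2017.

E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 2006.

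G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, 2018.

G. Raskutti, M. Yuan, and H. Chen. Convex regularization for high-dimensional multiresponse tensor regression. *Ann. Statist.*, 2019.

G. Reeves, H. Pfister, and A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.

D. Xia, A. Zhang, and Y. Zhou. Inference for low-rank tensors—no need to debias. *Ann. Statist.*, 2022.

A. Zhang. Cross: efficient low-rank tensor completion. *Ann. Statist.*, 2019.

A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory*, 2018.

C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 2010.

# Supplementary Materials

## A Background

Besides standard Gaussian concentration, we use four published facts.

**Fact 1** (Guo et al., 2005; Reeves et al., 2018). Suppose a bounded random signal is observed through independent Gaussian channels, and let $\mathcal D$ be the Kullback–Leibler divergence of the data from pure noise. Hats denote posterior means. For a channel $\sqrt s\,x+G$, we have $2\partial_s\mathcal D=\mathbb E\|\hat x\|^2$, which is nondecreasing in $s$. For a channel $Xh^{1/2}+Z$ with $h\succ0$, we have $2\nabla_h\mathcal D=\mathbb E\hat X^\top\hat X$, which is nondecreasing in $h$ in the semidefinite order.

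**Fact 2** (Ehrhard, 1983). If $g$ is convex, then $t\mapsto\Phi^{-1}(\mathbb P\{g(G)\le t\})$ is concave, where $\Phi$ is the normal distribution function. Its use for lower tails follows Paouris and Valettas (2018).

**Fact 3** (Borell, 1982; Mossel et al., 2006). If $G,G'$ are $\alpha$-correlated standard Gaussian vectors with $0\le\alpha<1$, then for all Borel sets $S,S'$,
$$\mathbb P(G\in S',\,G'\in S)\ge\{\mathbb P(G\in S')\,\mathbb P(G'\in S)\}^{1/(1-\alpha)}.$$

**Fact 4** (Chen et al., 2022, Theorem 1.1, rescaled). Fix $p$ and $a\in\mathbb R^{p^M}$. Let $X\in\mathbb R^{d\times p}$ be random with $\|X\|^2\le dp$. For $t\ge0$ and $h\succeq0$, observe
$$\sqrt{t/d^{M-1}}\,X^{\otimes M}a+G\qquad\text{and}\qquad Xh^{1/2}+Z.$$
Let $f_d(t,h)$ be $2/d$ times the log-likelihood ratio against pure noise, evaluated at these data. Suppose that $\mathbb Ef_d(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$, and that $\mathbb E\sup|f_d-\mathbb Ef_d|^2\to0$, the supremum being over any compact set. Then
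$$\mathbb Ef_d(t,h)\to\sup_{Q\succeq0}\inf_{h'\succeq0}\big\{\langle Q,h-h'\rangle+\psi(h')+t\,a^\top Q^{\otimes M}a\big\}.$$

## B Least Favorable Cores

For $Q=(Q_k)_k$ with $0\preceq Q_k\prec I_r$, define
$$\mathsf P_C(Q)=\langle C,C\times Q\rangle+\sum_k\{\operatorname{tr}Q_k+\log\det(I-Q_k)\}.$$

**Lemma 1.** *Fix a core $C$ and matrices $h_k\succeq0$. Let the $U_k$ be independent Haar frames, and observe $\sqrt d\,C\times U+G$ together with $\sqrt d\,U_kh_k^{1/2}+Z_k$ for $k\le M$. Then*
$$\frac2d\,\mathcal D\to\max_Q\Big\{\mathsf P_C(Q)+\sum_k\langle h_k,Q_k\rangle\Big\}. \tag{4}$$

*Proof.* Apply Fact 4 to $X=\sqrt d\,[U_1,\dots,U_M]$, with $a$ chosen so that $X^{\otimes M}a=d^{M/2}C\times U$. We check its two hypotheses.

By polar decomposition of each block, $X$ can be coupled with a standard Gaussian matrix $X'$ so that $\mathbb E\|X-X'\|^2=O(1)$. Splitting the noise into two independent parts shows that, for any coupled signals $\mu,\mu'$ and $0<\epsilon<1$, mutual information satisfies
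$$I(\mu;\mu+Z)\le I(\mu';\mu'+\sqrt{1-\epsilon}\,Z)+\mathbb E\|\mu-\mu'\|^2/(2\epsilon).$$
Use this in both directions, divide by $d$, and let $d\to\infty$ and then $\epsilon\to0$. Since $\mathcal D=\frac12\mathbb E\|\mu\|^2-I$, the limit $\psi$ is that of $X'$, namely $\psi(h)=\operatorname{tr}h-\log\det(I+h)$.

On compact sets of $(t,h)$, the mean of the data has norm $O(\sqrt d)$ and is $O(1)$-Lipschitz in $X$. Hence $f_d$ is $O(d^{-1/2})$-Lipschitz in $(X,G,Z)$. The Poincaré inequalities for Gaussian and Haar measure give $\operatorname{Var}f_d=O(1/d)$. Moreover, $f_d$ is Lipschitz in $(\sqrt t,h^{1/2})$ with constant
$$O\big(1+d^{-1/2}(\|G\|_{\rm inj}+\|Z\|)\big),$$
where $\|\cdot\|_{\rm inj}$ is the tensor spectral norm. This constant is bounded in $L^2$, so a finite net gives the second hypothesis.

The infimum of $\psi(h')-\langle Q,h'\rangle$ is $\operatorname{tr}Q+\log\det(I-Q)$ if $Q\prec I$, and $-\infty$ otherwise. For block diagonal $h$, only the determinant involves the off-diagonal blocks of $Q$. By Fischer's inequality they may be set to zero. ∎

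For $\beta>\beta_c$ and admissible $C$, put
$$\bar Q_k(C,\beta)=(I+q^{1-M}\Gamma_k^{-1})^{-1}.$$
By (2), $\bar Q_k\succeq qI$.

**Lemma 2.** *(a) If $C=\beta\sum_{i\le r}e_i^{\otimes M}$, then $\max\mathsf P_C=r\max\varphi_\beta$.*

*(b) If $\beta>\beta_c$ and $C$ is admissible, every maximizer of $\mathsf P_C$ satisfies $Q_k\succeq\bar Q_k$ for all $k$. Moreover,*
$$\langle C,C\times(\bar Q_k^{-1})_k\rangle\le\|C\|^2+rV(\beta). \tag{5}$$

*Proof.* (a) By the arithmetic–geometric mean inequality,
$$\langle C,C\times Q\rangle=\beta^2\sum_{i,j}\prod_k(Q_k)_{ij}\le\frac{\beta^2}M\sum_k\sum_{i,j}|(Q_k)_{ij}|^M.$$
The inner sum is at most $\sum_i\{(Q_k^2)_{ii}\}^{M/2}\le\operatorname{tr}Q_k^M$. Hence $\mathsf P_C(Q)\le M^{-1}\sum_k\operatorname{tr}\varphi_\beta(Q_k)$, with equality when all $Q_k=xI$.

(b) Rotate the modes of $C$ so that the maximizer is diagonal, $Q_k=\operatorname{diag}(x_{kj})_j$. Then
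$$\langle C,C\times Q\rangle=\sum_{i_1,\dots,i_M}C_{i_1\dots i_M}^2\prod_kx_{ki_k}.$$
For any nonnegative $x_1,\dots,x_M$,
$$\prod_k(x_k\vee q)-\prod_kx_k\ \ge\ q^M-\prod_k(x_k\wedge q)\ \ge\ \frac1M\sum_k(q^M-x_k^M)_+. \tag{6}$$
For the first inequality, let $u$ be the product of the $l$ numbers that are at least $q$, and $v$ the product of the others. The two sides differ by $(u-q^l)(q^{M-l}-v)\ge0$. The second inequality is again the arithmetic–geometric mean inequality.

Now raise every $x_{kj}<q$ to $q$. The squares of the entries of $C$ with $i_k=j$ sum to $(\Gamma_k)_{jj}\ge\beta^2$. By (6), $\mathsf P_C$ therefore increases by at least
$$\frac1M\sum_{k,j:\,x_{kj}<q}\{\varphi_\beta(q)-\varphi_\beta(x_{kj})\}.$$
Every term is positive, so the sum must be empty. Thus $Q_k\succeq qI$ for all $k$.

The maximizer is consequently interior, and stationarity gives
$$Q_k(I-Q_k)^{-1}=C_{(k)}\Big(\bigotimes_{l\ne k}Q_l\Big)C_{(k)}^\top\succeq q^{M-1}\Gamma_k .$$
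This is equivalent to $Q_k\succeq\bar Q_k$.

Finally, telescope $\bigotimes_k\bar Q_k^{-1}-I$ one mode at a time, using $\bar Q_l^{-1}\preceq q^{-1}I$ and $\bar Q_k^{-1}-I=q^{1-M}\Gamma_k^{-1}$. The $k$-th term contributes at most
$$q^{1-k}q^{1-M}\langle C,C\times_k\Gamma_k^{-1}\rangle=rq^{2-k-M}.$$
These contributions sum to $rV(\beta)$. ∎

**Lemma 3.** *Let $\beta>\beta_c$, let $C$ be admissible, and let $\omega>0$. There are $h_k\succ0$ with $\sum_k\operatorname{tr}h_k\le\omega^2$ such that, for large $d$, the posterior means in Lemma 1 satisfy*
$$\mathbb E\,\xi_k\preceq I-\bar Q_k+\omega I,\qquad\text{where }\ \xi_k=(U_k-\hat U_k)^\top(U_k-\hat U_k).$$
*The conditional law of $\xi_k$ given $U$ does not depend on $U$.*

*Proof.* The limit in (4) is convex in $(h_k)_k$. It is therefore differentiable almost everywhere, with gradient equal to the maximizer. By compactness, these maximizers approach the set of maximizers of $\mathsf P_C$ as $h\to0$. By Lemma 2(b), we can choose a small point of differentiability at which $Q_k\succeq\bar Q_k-\omega I/2$.

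By Fact 1, $\mathcal D$ is convex along positive semidefinite directions, so its normalized derivatives in these directions converge at this point. Hence $\mathbb E\hat U_k^\top\hat U_k\to Q_k$, and $\mathbb E\xi_k=I-\mathbb E\hat U_k^\top\hat U_k$. The last claim follows from equivariance of the posterior mean under rotations of the modes. ∎

## C Proof of Theorem 1

Let $\pi$ be the law of $x_0=u_1\otimes\cdots\otimes u_M$ for independent uniform unit vectors in $\mathbb R^d$. For $Y=\sqrt s\,x_0+G$, let $\gamma(s)=\mathbb E\|\mathbb E[x_0\mid Y]\|^2$.

**Lemma 4.** *If $s=\beta^2d$ with $0<\beta<\beta_c$, then $\gamma(s)=(1+o(1))\,s/d^M$.*

*Proof.* Write $\mathbb P$ for this model and $\mathbb P_0$ for pure noise. Let
$$L=\int e^{\sqrt s\langle Y,x\rangle-s/2}\,\pi(dx)$$
be the likelihood ratio, and let $\mathcal D(s)=\mathbb E\log L$. Put $m=\langle x,x_0\rangle$. For a small constant $\delta>0$, let $L_+$ be the part of the integral with $m\ge\delta$.

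*Step 1: large overlaps.* Choose $\beta'\in(\beta,\beta_c)$ and put $s'=(\beta'^2-\beta^2)d$. Lemmas 1 and 2(a), with $r=1$, give $\mathcal D(s+s')=o(d)$. Introduce a second observation $Y'=\sqrt{s'}x_0+G'$, and set
$$S=\int\exp\Big\{\sqrt s\langle Y,x\rangle-\frac s2+\delta\sqrt{s'}\langle Y',x\rangle-\frac{\delta^2s'}2\Big\}\pi(dx).$$
We have $\mathbb E_0S=1$, and by sufficiency the pair $(Y,Y')$ has divergence $\mathcal D(s+s')$. Hence $\mathbb E\log S\le\mathcal D(s+s')$.

Restricting the integral to $m\ge\delta$ and applying Jensen's inequality gives
$$\mathbb E\log S\ge\mathbb E\log L_++\delta^2s'/2.$$
Thus $\mathbb E\log L_+\le-cd$. Given $x_0$, the function $\log L_+$ is $\sqrt s$-Lipschitz in $G$, and its law does not depend on $x_0$. After decreasing $c$,
$$\mathbb P(L_+>e^{-cd})\le e^{-cd}. \tag{7}$$

*Step 2: small overlaps.* Under $\pi$, we have $m=\prod_km_k$, where the $m_k$ are first coordinates of independent uniform unit vectors. By symmetry of $m$,
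$$\mathbb E(L-L_+)=\mathbb E_\pi[e^{sm};\,m<\delta]\le1+\frac{s^2}{2d^M}+\mathbb E_\pi[(sm)^4e^{s|m|};\,|m|<\delta].$$
On $\{|m|<\delta\}$,
$$s|m|\le\beta^2\delta^{1-2/M}M^{-1}\sum_kd\,m_k^2.$$
The even moments of $\sqrt d\,m_k$ are at most those of a standard Gaussian. For small $\delta$, Cauchy–Schwarz therefore bounds the last expectation by $O(s^4d^{-2M})$. Since $M\ge3$, this is $o(s^2d^{-M})$.

Let $R=e^{cd/2}$. Together with (7), we get $\mathbb E\min(L,R)\le1+\chi$, where $\chi=(1+o(1))s^2/(2d^M)$. Equivalently, $\mathbb E_0[L\min(L,R)-2L+1]\le\chi$, and so
$$\mathbb E_0[(L-1)^2;\,L\le R]+(R-2)\,\mathbb P(L>R)\le\chi. \tag{8}$$

*Step 3: the divergence.* Since $\chi=O(1/d)$, (8) implies $\mathbb P_0(|\log L|\ge d^{-1/4})\to0$. The function $\log L$ is convex in $Y$. For large $d$, the concave function in Fact 2 is thus at least $0$ at $d^{-1/4}$ and at most $-2$ at $-d^{-1/4}$. It follows that
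$$\mathbb P_0(L<1-\epsilon)\le\Phi(-\epsilon d^{1/4})$$
for every fixed $\epsilon\in(0,1)$ and large $d$.

The function $L\log L-L+1$ is at most $1$ on $[0,1]$, and at most $(L-1)^2/(2-2\epsilon)$ on $[1-\epsilon,\infty)$. Therefore
$$\mathcal D(s)\le\frac\chi{2(1-\epsilon)}+\Phi(-\epsilon d^{1/4})+\mathbb E[\log L;\,L>R].$$
The last term is exponentially small, by (8), Cauchy–Schwarz and $\log L\le\sqrt s\|Y\|$. Hence
$$\mathcal D(s)\le(1+o(1))\,s^2/(4d^M). \tag{9}$$

*Step 4: differentiation.* For every $s$, Cauchy–Schwarz applied to $\mathbb E\langle Y,x_0\rangle=\sqrt s$ gives $\gamma(s)\ge s/(s+d^M)$. Since $2\mathcal D'=\gamma$, (9) is an asymptotic equality. By monotonicity of $\gamma$, for small $\epsilon$,
$$\epsilon s\,\gamma(s)\le2\mathcal D((1+\epsilon)s)-2\mathcal D(s)=(\epsilon+\epsilon^2/2+o(1))\,s^2/d^M .$$
Letting $\epsilon\to0$ completes the proof. ∎

*Proof of Theorem 1.* Work in (3), put $s=\beta^2d$, and assume the risk is finite. Let $A=\sqrt s\sum_{i\le r}x_i$, where the $x_i$ are unit rank-one tensors whose factors are orthonormal in each mode. Then $A\in\Theta$, and each $x_i$ lies in the range of $\Pi^{(1)}_A$. Negligible bias gives, uniformly over such $A$,
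$$\mathbb E_A\langle\hat A,x_i\rangle=(1+o(1))\sqrt s. \tag{10}$$

Suppose $\beta<\beta_c$. Fix $x_i=e_i^{\otimes M}$ for $i<r$, and draw the factors of $x_r$ uniformly on the remaining $d-r+1$ coordinates. By Lemma 4 and monotonicity of $\gamma$,
$$\mathbb E\|\mathbb E[x_r\mid Y]\|^2\le(1+o(1))s/d^M.$$
Since $\mathbb E\langle\hat A,x_r\rangle=\mathbb E\langle\hat A,\mathbb E[x_r\mid Y]\rangle$, (10) and Cauchy–Schwarz give $\mathbb E\|\hat A\|^2\ge(1-o(1))d^M$. As $\|A\|^2=O(d)$, the first bound follows.

Suppose $\beta>\beta_c$, and draw all frames from Haar measure. If the signal is multiplied by $\sqrt t$, Lemmas 1 and 2(a) give $2\mathcal D/d\to r\max\varphi_{\sqrt t\beta}$. The limit has derivative $r\beta^2q^M$ at $t=1$. By Fact 1 and convexity,
$$\mathbb E\|\mathbb E[A\mid Y]\|^2=(1+o(1))\,rsq^M.$$
By (10), $\mathbb E\langle\hat A,A\rangle=(1+o(1))rs$. Cauchy–Schwarz then gives $\mathbb E\|\hat A\|^2\ge(1-o(1))rsq^{-M}$. Expanding the square,
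$$\mathbb E\|\hat A-A\|^2\ge rs\,(q^{-M}-1-o(1)),$$
which is the second bound. ∎

## D Proof of Theorem 2

The estimator in Lemma 3 knows the core, uses side information, and is accurate only on average. Passing to a list removes all three limitations.

**Lemma 5.** *Let $\beta>\beta_c$ and $\delta\in(0,q/2)$. There is $\alpha\in(0,1)$ such that, for every $\kappa>0$ and large $d$, a randomized rule produces from $Y_0=\alpha A+G_0$ at most $e^{\kappa d}$ frames with the following property. For every $A=\sqrt d\,C\times U\in\Theta$, with probability at least $1-e^{-cd}$, the list contains frames $F_1,\dots,F_M$ with*
$$U_k^\top F_kF_k^\top U_k\succeq\bar Q_k(C,\beta)-\delta I. \tag{11}$$

*Proof.* The admissible cores form a compact set, and $\bar Q_k$ is continuous. Choose $\alpha$ so close to $1$ that $\alpha^2\beta>\beta_c$ and
$$\bar Q_k(\alpha^2C,\alpha^2\beta)\succeq\bar Q_k(C,\beta)-\delta I/4$$
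for all admissible $C$ and all $k$.

Take a finite $\omega$-net of the admissible cores. For each net point $C'$, apply Lemma 3 to the core $\alpha^2C'$ at level $\alpha^2\beta$, and regard the resulting $\hat U_k$ as functions of their input. Fix $k$, and let $C'$ be a net point nearest to the true core. For small $\omega$, in the experiment with core $\alpha^2C'$,
$$\mathbb E\xi_k\preceq I-\bar Q_k(C,\beta)+\delta I/2.$$

*Averaging.* Partition $\{0\preceq\xi\preceq4I\}$ into $\ell$ cells of operator-norm diameter at most $\delta/4$, where $\ell$ depends only on $r$ and $\delta$. Call a cell *heavy* if $\xi_k$ falls in it with probability at least $p_0=\delta/(16\ell)$. Conditioning on the heavy cells changes $\mathbb E\xi_k$ by at most $\delta/4$ in operator norm.

Suppose we have, for each heavy cell, one value of $\hat U_k$ whose error matrix lies in that cell. Let $\tilde U$ be their average, weighted by the conditional cell probabilities. These weights do not depend on $U$. Matrix convexity of $X\mapsto X^\top X$ gives
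$$(U_k-\tilde U)^\top(U_k-\tilde U)\preceq I-\bar Q_k(C,\beta)+\delta I.$$
If the span of a frame $F_k$ contains the columns of $\tilde U$, the left side dominates $I-U_k^\top F_kF_k^\top U_k$. So $F_k$ satisfies (11).

*Hitting each heavy cell.* Feed $\hat U_k$ the input $(\alpha^2A+G,Z)$, in which the side channels are pure noise. Its mean differs from that of the intended input by a vector of squared length at most $2\omega^2d$. By Cauchy–Schwarz, the set $S$ of noise values leading to a given heavy cell has Gaussian measure at least
$$p_0^2e^{-2\omega^2d}\ge e^{-3\omega^2d}.$$

Draw $Z_0$ once, and repeatedly form the inputs
$$\alpha(Y_0,Z_0)+\sqrt{1-\alpha^2}\,(G',Z')$$
with fresh $(G',Z')$. Each has the law just considered, and its noise is $\alpha$-correlated with $(G_0,Z_0)$.

Put $\theta=5\omega^2/(1-\alpha)$. Let $S'$ be the set of $(G_0,Z_0)$ from which a trial hits $S$ with conditional probability below $e^{-\theta d}$. If $S'$ had measure at least $e^{-\omega^2d}$, Fact 3 would give $e^{-\theta d}\ge e^{-4\omega^2d/(1-\alpha)}$, which is false. Hence $\lceil e^{2\theta d}\rceil$ trials hit every heavy cell, except with exponentially small probability.

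*The list.* For each net point and each mode, assign trials to the heavy cells in all possible ways. For each assignment, list a frame whose span contains the columns of the weighted average. The list has size $O(e^{2\ell\theta d})$. Neither $\ell$ nor $\alpha$ depends on $\omega$, so this is at most $e^{\kappa d}$ for small $\omega$ and large $d$. ∎

**Lemma 6.** *Let $B=C\times U$, where $U$ consists of frames and $C$ is any core. If frames $F$ satisfy $D(H)\ne0$, then $K=K(H,T)$ satisfies*
$$\Pi_B(K\times F)=B,\qquad\|K\times F-B\|^2=\|K\|^2-\|C\|^2,$$
$$\|K\|^2=\big\langle C,\,C\times\big((U_k^\top F_kF_k^\top U_k)^{-1}\big)_k\big\rangle.$$

*Proof.* Put $R_k=F_k^\top U_k$ and $N_k=U_k^\top W_k$. Then $W_k=U_kN_k$ and $H_{(k)}=R_kN_k$. Since $D(H)\ne0$, both $R_k$ and $N_kN_k^\top$ are invertible, and $U_k$ spans the column space of $B_{(k)}$. Also,
$$(H_{(k)}H_{(k)}^\top)^{-1}H_{(k)}W_k^\top=R_k^{-\top}U_k^\top .$$
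Hence $K=C\times(R_k^{-\top})_k$, which gives the formula for $\|K\|^2$. The projection identity follows from $U_kU_k^\top F_kR_k^{-\top}=U_k$. Pythagoras' theorem gives the remaining identity. ∎

**Lemma 7.** *Fix $\tau$ and $\zeta>0$. Uniformly over frames $F$ and $\|B\|\le\bar\beta$, the error $(\hat H-H,\hat T-T)$ is $O(d^{-1/2})$ in every $L^p$, $p<\infty$. For large $d$, its norm exceeds $\zeta$ with probability at most $e^{-c_1d}$, where $c_1>0$ depends only on $\tau,\zeta,M,r,\bar\beta$.*

*Proof.* The entries of $\hat H-H$ are $\mathcal N(0,\tau^2/d)$. An entry of $\hat T$ has the form
$$\langle B+\tau d^{-1/2}G,\ \hat w_1\otimes\cdots\otimes\hat w_M\rangle,\qquad\hat w_k=w_k+\tau d^{-1/2}z_k,$$
with $\|w_k\|\le\bar\beta$ and independent standard Gaussian $G,z_1,\dots,z_M$. Remove first $G$, then $z_1,\dots,z_M$ in turn. Each difference is conditionally a centered Gaussian with standard deviation $O(d^{-1/2})\prod_k(1+\|\hat w_k\|)$. The norms $\|\hat w_k\|$ have bounded moments, and each exceeds $\bar\beta+2\tau$ with probability at most $e^{-d/2}$. Both claims follow. ∎

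*Proof of Theorem 2.* We analyze Algorithm 1 before the averaging in Step 6. That averaging preserves the mean and can only decrease both risks.

*Unbiasedness.* Let $B$ have all ranks at most $r$, and condition on the rotations and on $(F,D_0)$. If $D_0<c_0$, the conditional mean of $\hat B$ is $B$. Otherwise, independence and linearity in $T$ show that it is
$$\Psi(H)B+J(H,T)\times F.$$
If $D(H)=0$, this equals $B$. If $D(H)\ne0$, Lemma 6 shows that its image under $\Pi_B$ is $B$. All expectations exist, because $\Psi$ and $J$ have bounded coefficients on $\{D_0\ge c_0\}$.

Thus the mean $\mu(A)$ of the output satisfies $\Pi_A\mu(A)=A$. The Haar rotations make $\mu$ equivariant under orthogonal transformations of the modes. Let $P_k$ project onto the column space of $A_{(k)}$. The reflection $2P_k-I$ in mode $k$ fixes $A$, so it fixes $\mu(A)$. This holds for each $k$, hence $\mu(A)=\Pi_A\mu(A)=A$. This proves (i).

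*Selection.* Now let $A\in\Theta$. Since $\Theta$ is rotation invariant, we may ignore the rotations. Fix a small $\delta$. Take $\alpha$ from Lemma 5, which determines $\tau$.

A tuple satisfying (11) has $H_{(k)}H_{(k)}^\top\succeq\beta^2(q/2)^MI$, so $D(H)\ge4c_0$. Since $\bar Q_k-\delta I\succeq(1-\delta/q)\bar Q_k$, Lemma 6 and (5) show that it also has
$$\|K\|^2\le(1-\delta/q)^{-M}\{\|C\|^2+rV(\beta)\}.$$

The pairs $(H,T)$ range over a bounded set. On bounded sets $D$ is uniformly continuous, and so is $K$ where $D\ge c_0$. Hence there is $\zeta>0$ with the following property. If the list contains a tuple satisfying (11), and all estimates in Step 3 have error at most $\zeta$, then the selected tuple satisfies
$$D(H)\ge2c_0,\qquad\|K\times F-B\|^2\le rV(\beta)+O(\delta). \tag{12}$$
The constant in $O(\delta)$ depends only on $M,r,\beta,\bar\beta$.

Only now choose $\kappa<c_1/M$, with $c_1$ from Lemma 7. The list is independent of the copies, so a union bound over its $M$-tuples shows that (12) holds with probability at least $1-e^{-cd}$. Let $\Omega$ be the event that (12) holds and $D_0\ge c_0$. By Lemma 7 again, $\mathbb P(\Omega^c)\le e^{-cd}$.

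*Risk.* On $\Omega$,
$$\hat B-K\times F=\Psi^\sharp(\hat H)Y'+\{J^\sharp(\hat H,\hat T)-J(H,T)\}\times F-\Psi(H)\,K\times F.$$
Given $F$, both $D_0$ and $D(\hat H+\mathrm i\tau d^{-1/2}Z)$ are within $O(d^{-1/2})$ of $D(H)$ in every $L^p$. Hence $\Psi^\sharp(\hat H)$ and $\Psi(H)$ have second moment $O(d^{-M})$ on $\Omega$. The copy $Y'$ is independent of them and has $\mathbb E\|Y'\|^2=O(d^{M-1})$. The coefficients of $J^\sharp-J$ are $O(1/d)$, so Lemma 7 bounds the middle term by $O(d^{-1/2})$ in $L^2$. Altogether,
$$\mathbb E\big[\|\hat B-K\times F\|^2;\,\Omega\big]=O(1/d). \tag{13}$$

For every value of $(F,D_0)$, the conditional second moment of $\hat B$ is $O(d^{M-1})$. The event $\Omega^c$ therefore contributes an exponentially small amount to both risks.

Since $\Pi_B(K\times F)=B$ on $\Omega$, (13) gives $\mathbb E\|\Pi_B(\hat B-B)\|^2=O(1/d)$. Together, (12) and (13) give
$$\mathbb E\|\hat B-B\|^2\le rV(\beta)+O(\delta)+o(1).$$
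Multiplying by $d$ and taking $\delta$ small proves (ii) and (iii). ∎
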